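# Relational Causal Models with Cycles: Unique Equilibria Force a Finite Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A cyclic relational causal model applies one set of mechanisms to every skeleton and is meant to determine an equilibrium on each. We ask how much feedback this requirement leaves room for. Suppose that attributes take finitely many values and each dependency crosses at most one relationship. We prove that a unique equilibrium on every skeleton forces all influence to stop after $H=\sum_R(q_Rq'_R-1)$ hops, where $q_R$ and $q'_R$ count the values read across relationship $R$ in its two directions. The bound does not depend on degrees or on the mechanisms, and it is attained for every choice of these numbers. Every such model is therefore an acyclic relational model with $H+1$ layers of latent attributes. For dependencies of any length, we show that no finite-valued model with a feedback loop across many-to-many relationships is both uniquely solvable and σ-faithful on all skeletons. This remains true if the equilibrium is only unique on average.

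**Keywords:** Cycles, Equilibrium, Faithfulness, Relational Causal Model

## 1 Introduction

When connected units influence one another, we expect a change at one unit to spread through the network, weakening as it goes. Ahsan et al. (2022) introduced cyclic relational causal models (RCMs) to describe such systems at equilibrium, and relational σ-separation to reason about them. Their Markov condition concerns models that ground to simple, hence uniquely solvable, structural causal models. Their completeness argument also assumes σ-faithfulness.

Both conditions come from the theory of a single cyclic graph. An RCM, however, has infinitely many ground graphs, and the same mechanisms must work on all of them. Which mechanisms can do this, and how far can influence travel under them?

Consider the running example of Ahsan et al. A user's Sentiment affects the Engagement of the posts she reacts to, and Engagement feeds back into Sentiment. Engagement also affects the Preference of the media agency that created the post. The ground graphs contain arbitrarily long directed paths. Now let the three attributes be binary, with any mechanisms that give a unique equilibrium on every skeleton. We will see that nothing more than four hops from an entity can affect it.

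In this work we prove three results.

1. For finite-valued models with one-hop dependencies, unique solvability implies an explicit *horizon* beyond which influence is exactly zero (Theorem 2).
2. This horizon is the best possible for all sizes of the attribute ranges (Theorem 3).
3. For finite-valued models with dependencies of any length, solvability and σ-faithfulness are incompatible once a feedback loop crosses many-to-many relationships (Theorem 5).

The first and third results hold even if solvability is required only on skeletons of minimum degree greater than one, the class that Ahsan et al. consider. Their proofs use a change of basis in which influence carries an integer charge, part of which is lost at every entity it reaches.

## 2 Related Work

Maier et al. (2013) developed reasoning across all ground graphs for acyclic RCMs, where solvability is automatic. Ahsan et al. (2022, 2023) extended reasoning and structure learning to cyclic RCMs under σ-faithfulness. Their relational acyclification concerns separation statements, whereas our acyclic model reproduces the solution itself. We know of no earlier study of what solvability on all skeletons implies. In work on interference, an exact finite radius is usually an assumption, and Leung (2022) relaxes it because standard peer-effect models violate it.

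Solvability on one fixed graph is studied by Forré and Mooij (2017) and Bongers et al. (2021), and as coherency in econometrics (Lewbel, 2007). Ferradini et al. (2025) introduced average unique solvability. Discrete simple models are known to obey the d-separation Markov property, so they fail σ-faithfulness wherever the two criteria differ. The failure we find is a marginal independence between the ends of a directed path, which neither criterion allows.

The closest results to our horizon are one-dimensional. A definite automaton with $q$ states forgets its initial state within $q-1$ steps (Perles et al., 1963). Czeizler and Kari (2007) gave a tight linear bound for inverting one-dimensional cellular automata, and Cirac et al. (2017) showed that matrix product unitaries have finite range. On the square grid, the range of an inverse cellular automaton has no computable bound (Kari, 1994). We obtain an exact bound for arbitrary networks, with two-way influence and unbounded degrees.

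Our method builds on the correspondence between equal tensor network contractions and intersecting orbit closures (Acuaviva et al., 2023; Cai and Young, 2025; see also Regts, 2015). The charge count resembles the argument for vanishing signatures of Cai et al. (2016). Expanding around a rank-one term is also the idea of the loop series of Chertkov and Chernyak (2006). The use of covers to study local computation goes back to Angluin (1980).

## 3 Preliminaries

### 3.1 σ-separation and σ-faithfulness

A distribution is *σ-faithful* to a directed graph if each of its conditional independences is a σ-separation in that graph. We need only one property of the criterion: the empty set does not σ-block a directed path. The same holds for d-separation.

### 3.2 Skeletons and Networks

We consider schemas with binary relationships and with attributes on entities. Each relationship class $R$ has two *roles*, $\rho$ and $\bar\rho$, which may be played by the same entity class. A symmetric relationship can be handled by orienting its instances arbitrarily and letting mechanisms pool the two roles.

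An entity has one *port* $\pi$, of role $\rho(\pi)$, for each participation in a relationship. Its *profile* consists of its class and its number of ports of each role. A *type* $t$ is a profile, possibly with an extra label.

A *network* over a set $T$ of types is a finite set of typed vertices with a perfect matching of their ports. Each matched pair, or *edge*, joins a role $\rho$ to $\bar\rho$. The *girth* is the length of a shortest cycle, where loops have length one and parallel edges form cycles of length two. A finite set $T$ is *balanced* if some network over $T$ uses all its types.

A *skeleton* is a network that respects the cardinality constraints and has no loops or repeated relationship instances. Distances count edges, also called hops.

A walk is *non-backtracking* if it never leaves a vertex through the port by which it just arrived. The *depth-$k$ view* of $v$ is the rooted tree of non-backtracking walks of length at most $k$ from $v$, labelled by types and roles and taken up to isomorphism. A *cover* of $N$ is a network with a surjection onto $N$ that preserves types, ports and the matching. Covers preserve views.

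### 3.3 Relational Causal Models (RCM)

We write a relational path as the word of roles through which it leaves successive entities. Terminal sets may follow bridge burning semantics (Maier et al., 2013) or path semantics (Lee and Honavar, 2016). The two agree in the cases used in our theorems:

- The terminal set of a one-hop path $\rho$ has one entity for each port of role $\rho$.
- If the girth exceeds $2\ell$, the terminal set of a path of at most $\ell$ hops has one entity for each non-backtracking walk with that word.

A dependency $P.Y\to[E].X$ puts an edge $u.Y\to v.X$ in the *ground graph* for each $u$ in the terminal set $P|_v$. Cycles are allowed. If $P_1.Y_1,\dots,P_k.Y_k$ are the causes of $X$, the equation for $v.X$ is

$$v.X=f_X\big(\{\!\{u.Y_1:u\in P_1|_v\}\!\},\dots,\{\!\{u.Y_k:u\in P_k|_v\}\!\},\ \varepsilon_{v.X}\big).$$

Here $f_X$ is any measurable function of these multisets and the noise. Neither $f_X$ nor the law of $\varepsilon_{v.X}$ depends on $v$ or on the skeleton. We write $x_v$ for the joint value of all attributes of $v$. A model is *one-hop* if all its dependency paths have at most one hop.

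### 3.4 Contractions

Give each role a nonzero finite-dimensional complex vector space $V_\rho$, with $V_{\bar\rho}=V_\rho^*$. Give each type a tensor $A_t\in\bigotimes_\pi V_{\rho(\pi)}$. The *contraction* $Z_A(N)$ is the number obtained by placing these tensors at the vertices of $N$ and pairing $V_\rho$ with $V_{\bar\rho}$ along every edge.

## 4 Relational Systems With Unique Equilibria

### 4.1 Well-posed RCM

We make three assumptions.

**A1.** Every attribute takes finitely many values.

**A2.** The noise variables are mutually independent. Their ranges are arbitrary.

**A3.** The *admissible* skeletons are those whose profiles all lie in a fixed set of profiles that respect the cardinality constraints.

A3 covers the class of all skeletons, the skeletons of minimum degree greater than one, and regular skeletons.

**Definition 1 (Solvability).** A model is

- *well-posed* if, on every admissible skeleton, its equations almost surely have exactly one solution;
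- *simple* if this remains true after any set of ground variables is fixed to any values;
- *normalized* if, on every admissible skeleton, the expected number of solutions is one.

Simple models are well-posed, and well-posed models are normalized. By A2, the probability that an assignment $x$ solves the equations is

$$\mathbb P(x)=\prod_v\Pr(\text{the equations of }v\text{ hold at }x).\tag{1}$$

This is the usual product of conditional probability tables. A model is normalized exactly when (1) is a distribution on every admissible skeleton. For a well-posed model, (1) is the law of the solution.

### 4.2 Graded Form

We express sums over solutions as contractions. Suppose each role has a finite nonempty set $Q_\rho$ of *messages*. A vertex of type $t$ and value $x$ receives messages $m=(m_\pi)$, with $m_\pi\in Q_{\overline{\rho(\pi)}}$. It sends $\mathrm{out}_\pi(x,m)\in Q_{\rho(\pi)}$ and has a factor $K_t(x,m)$.

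Let $V_\rho$ have basis $[a,b]$ for $a\in Q_\rho$ and $b\in Q_{\bar\rho}$, dual to the basis $[b,a]$ of $V_{\bar\rho}$. For a function $\varphi$ of the value, put

$$A_t^\varphi=\sum_{x,m}\varphi(x)\,K_t(x,m)\bigotimes_\pi\,[\mathrm{out}_\pi(x,m),\,m_\pi],\qquad A_t=A_t^1.\tag{2}$$

Then $Z_A(N)$ sums the product of the factors over all assignments of values and messages in which every message received is the one that was sent. Using $A_t^\varphi$ at a vertex $v$ inserts $\varphi(x_v)$ into this sum.

The next three statements apply to arbitrary tensors. The first lets us pass from skeletons to all networks.

**Lemma 1.** *(a) Every network has covers of arbitrarily large girth. (b) If $Z_A(N)=1$ for all networks over $T$ of girth greater than some $g$, then $Z_A(N)=1$ for all networks over $T$.*

*Proof.* Number and orient the edges $1,\dots,r$ of $N$. For positive integers $k=(k_1,\dots,k_r)$, let $N_k$ have vertices $(v,z)$ with $z\in\prod_j\mathbb Z/k_j\mathbb Z$. Edge $j$, from $u$ to $v$, lifts to edges from $(u,z)$ to $(v,z+\delta_j)$, where $\delta_j$ is the $j$th unit vector. This is a cover of $N$.

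Suppose $N$ has finite girth $g$ and every $k_j\ge2$. A cycle of length at most $g$ in $N_k$ would project to a closed non-backtracking walk of length at most $g$, which must be a cycle of $N$. That cycle uses each of its edges once, so its lift changes $z$ and is not closed. Hence $N_k$ has girth greater than $g$. Iterating proves (a).

For (b), fix all coordinates of $k$ except $k_j$. In the cover with $k_j=1$, cut all lifts of edge $j$ and contract everything else. This gives a square matrix $M$. The network $N_k$ is a ring of $k_j$ copies of the cut network, so $Z_A(N_k)=\operatorname{tr}M^{k_j}$. Suppose this equals one for all $k_j\ge2$. Geometric sequences with distinct nonzero ratios are linearly independent, so the only nonzero eigenvalue of $M$ is $1$, with multiplicity one. Thus $\operatorname{tr}M=1$.

If $N$ has girth $g$, then $Z_A(N_k)=1$ whenever all $k_j\ge2$. Lowering the coordinates to one in turn gives $Z_A(N)=1$. Downward induction on $g$ completes the proof. ∎

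**Definition 2 (Graded form).** A *graded form* of $A$ consists of dual bases $(e_{\rho,i})$ of the spaces $V_\rho$, indexed from $i=0$, and integer weights with $\theta(\bar\rho,i)=-\theta(\rho,i)$ and $\theta(\rho,0)=0$. In these bases, every $A_t$ must satisfy:

1. the coefficient with all indices zero equals one;
2. every other nonzero coefficient, with indices $(i_\pi)$, has *charge* $\sum_\pi\theta(\rho(\pi),i_\pi)\ge1$.

**Theorem 1.** *Let $T$ be balanced. Then $Z_A(N)=1$ for all networks over $T$ if and only if $A$ has a graded form.*

The proof is in Appendix B.

Given a graded form, expand a contraction as a sum over labellings of the edges by basis indices. Call an edge *active* if its index is nonzero. A *cluster* is a connected component of the graph formed by the active edges and their endpoints. Let $C$ be the largest number of ports of a type in $T$, multiplied by $\max|\theta|$.

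**Lemma 2.** *Mark some vertices of a network and replace their tensors by arbitrary ones. In every nonzero term of the expansion, a cluster with $k$ marked vertices has at most $kC$ unmarked vertices. In particular, every cluster contains a marked vertex. Unmarked vertices outside clusters contribute the factor one.*

*Proof.* The charges in a cluster sum to zero, because the two ends of an edge have opposite weights and inactive ports have weight zero. Each unmarked vertex of the cluster has charge at least $1$, and each marked vertex has charge at least $-C$. The last claim is condition 1. ∎

### 4.3 The Horizon

In a one-hop model, let $Q_\rho$ be the set of joint values of those attributes of the entity in role $\rho$ that its partner reads across the relationship. If none is read, $Q_\rho$ has one element. For a relationship class $R$ with roles $\rho,\bar\rho$, put $q_R=|Q_\rho|$ and $q'_R=|Q_{\bar\rho}|$.

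**Definition 3 (Horizon).** The *horizon* of a one-hop model is $H=\sum_R(q_Rq'_R-1)$.

For a fixed profile, the noise of an entity determines the right-hand sides of its equations as a function of $(x,m)$. We call this function its *response table*. Each profile has finitely many tables, and we discard those of probability zero. In this subsection, the type of an entity is its profile together with its table.

**Theorem 2.** *For every well-posed one-hop model there is a function $F$ such that, almost surely, on every admissible skeleton,*

$$x_v=F(\text{the depth-}H\text{ view of }v)\quad\text{for every entity }v.$$

*Proof.* Every assignment of tables to an admissible skeleton has positive probability, so it has exactly one solution. Take two such typed skeletons, with entities $v$ and $v'$ whose depth-$H$ views are isomorphic. We must show that $x_v=x_{v'}$.

Let $T$ be the set of types that occur in either skeleton. It is finite and balanced. In (2), let $\mathrm{out}_\pi$ be the projection of $x$ to $Q_{\rho(\pi)}$, and let $K_t$ be the indicator that the entity's equations hold. On skeletons, $Z_A$ then counts solutions. Every network over $T$ of girth at least three is an admissible typed skeleton. By Lemma 1(b) and Theorem 1, $A$ has a graded form.

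A solution lifts to a solution of any cover. By Lemma 1(a) and uniqueness, we may therefore assume that both skeletons have girth greater than $\max(C+1,2H+2)$.

Fix a value $a$, let $\varphi$ be its indicator, and mark $v$ with the tensor $A_t^\varphi$. The resulting contraction is $\mathbf 1[x_v=a]$. By Lemma 2, a nonzero term has either no active edge or a single cluster, which contains $v$ and has at most $C+1$ vertices. By the girth condition, this cluster is a tree. Root it at $v$.

For a non-root vertex $u$ of the tree, let $J(u)$ be the weight at the port of $u$ that leads to its parent. The port of $u$ leading to a child $u'$ has weight $-J(u')$, so

$$J(u)=\operatorname{charge}(u)+\sum_{u'\text{ a child of }u}J(u').$$

All these charges are at least one. Induction from the leaves shows that $J$ is positive and strictly decreases along every branch away from the root.

A relationship class $R$ has $q_Rq'_R-1$ nonzero indices. Each gives a pair of opposite weights, hence at most one positive weight. There are thus at most $H$ distinct positive weights, and the tree has depth at most $H$.

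It follows that $\mathbf 1[x_v=a]$ is the sum, over labelled subtrees of depth at most $H$ rooted at $v$, of the product of the coefficients at their vertices. Our tensors are invariant under permuting ports of the same role, so this sum depends only on the depth-$H$ view. The same sum gives $\mathbf 1[x_{v'}=a]$. ∎

The graded form and the constant $C$ depend on $T$, but $H$ does not. This is why no degree bound is needed. In the binary running example, Reacts contributes $2\cdot2-1$ and Creates contributes $2\cdot1-1$, so $H=4$.

**Corollary 1.** *Consider a well-posed one-hop model on admissible skeletons.*

*(a) The values of two sets of entities at distance greater than $2H$ are independent.*

*(b) If the model is simple, interventions at distance greater than $H$ from $v$ almost surely leave $x_v$ unchanged.*

*(c) There is an acyclic one-hop RCM, with $H+1$ layers of latent attributes, that produces the same solution from the same noise. The latent attributes have countable ranges, and finite ranges if degrees are bounded.*

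*Proof.* For (a), the two sets of values are functions of disjoint sets of noise variables.

For (b), enlarge the noise so that each variable, with positive probabilities, either keeps its mechanism or is fixed to any one value. The enlarged model is well-posed and has the same horizon. Apply Theorem 2 to it.

For (c), let $W_k(v)$ be the depth-$k$ view of $v$, for $0\le k\le H$, and set $x_v=F(W_H(v))$. The type $W_0(v)$ depends on the noise of $v$ and the sizes of its one-hop terminal sets. We show that $W_{k+1}$ is computable from $W_k$ in one hop.

For an edge $uv$, let $B_j(u,v)$ be $W_j(u)$ without the branch through that edge. The tree $B_0(u,v)$ is the type of $u$. For $j\ge1$, we get $B_j(u,v)$ from $W_j(u)$ by deleting one branch of the appropriate role that is isomorphic to $B_{j-1}(v,u)$. By induction, $W_k(u)$, $W_k(v)$ and the role determine $B_k(u,v)$. These trees are the branches of $W_{k+1}(v)$. ∎

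### 4.4 Sharpness of the Horizon

**Theorem 3.** *For all positive integers $(q_R,q'_R)_R$ there is a one-hop model with these parameters, simple on all skeletons, in which changing one noise variable can change a value at distance exactly $H$.*

*Proof.* We use one entity class and many-to-many relationships. First take one relationship, written $u\to v$, with parameters $p$ and $q$. Each entity has an input bit $s$ and four further attributes. Only two are read across the relationship: $a\in\{0,\dots,p-1\}$ by successors, and $b\in\{0,\dots,q-1\}$ by predecessors. The noise $\eta_v$ is uniform on $\{*,0,\dots,q-1\}$. The mechanisms are:

1. If $\eta_v\ne*$, then $b_v=\eta_v$. If $\eta_v=*$ and $s_v=1$, then $b_v=0$. Otherwise $b_v=\min(q-1,\,1+\min_{v\to u}b_u)$, with $\min\emptyset=\infty$.
2. The bit $c_v$ is one exactly when $s_v=1$ or some successor has $b\le q-2$.
3. If $v$ has exactly one predecessor $u$ and exactly one successor $u'$, then $a_v=\min(p-1,\ a_u+\mathbf 1[b_{u'}\ge b_v])$. Otherwise $a_v=0$ if $c_v=1$, and $a_v=p-1$ if $c_v=0$.
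4. The output bit $y_v$ is one exactly when $c_v=1$ or some predecessor has $a\le p-2$.

*The model is simple.* Fix any variables and solve for $b,c,a,y$ in that order. The equations for $b$ are monotone on a finite lattice, so they have a solution. For $0\le k\le q-2$, they determine the set $\{b\le k\}$ from the set $\{b\le k-1\}$, so the solution is unique. The bits $c$ follow.

Each equation for $a$ now has at most one parent. Around a cycle of such equations, $b$ cannot decrease at every step. The composite map is therefore $a\mapsto\min(p-1,a+j)$ with $j\ge1$, whose only fixed point is $p-1$. The remaining values of $a$, and then $y$, follow by substitution.

*A bit travels $pq-1$ hops.* Let $n=(p-1)q$ and take the path

$$u_0\leftarrow u_1\leftarrow\dots\leftarrow u_{q-1}=v_0\to v_1\to\dots\to v_n,$$

which has $pq-1$ edges. Set $s=0$ except at $u_0$. Set $\eta=*$ at each $u_i$, and $\eta=(-i)\bmod q$ at $v_i$ for $i\ge1$.

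If $q\ge2$, then $b$ at $u_{q-2}$ equals $q-2$ when $s_{u_0}=1$, and $q-1$ otherwise. At $v_1$, if present, $b=q-1$. Hence $c_{v_0}=s_{u_0}$, which also holds when $q=1$. If $p=1$, this already gives $y_{v_n}=s_{u_0}$.

If $p\ge2$, the increment at $v_i$, for $1\le i<n$, occurs exactly when $q$ divides $i$. This happens $p-2$ times. So $a$ at $v_{n-1}$ equals $p-2$ when $s_{u_0}=1$, and $p-1$ otherwise. Again $y_{v_n}=s_{u_0}$.

For several relationships, use one copy of these attributes for each. Let the first input be a fair coin, and let the output of each copy be the input of the next. The model is simple, since the copies can be solved in order. Join their paths end to start, and set all coins to zero except the first. The new vertices of each path have no edges of the earlier relationships, so their inputs are zero, as required. The last output equals the first coin, which is $H$ hops away. ∎

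Theorem 2 needs finite ranges. The real-valued mechanism "half the mean of the neighbors, plus noise" is a contraction, yet it transmits influence to every distance.

It also needs one-hop dependencies. Take a one-to-one relationship Next and a relationship Owns. Let an entity copy its predecessor's bit when the predecessor owns fewer objects than it does, and toss a coin otherwise. This uses a two-hop dependency. Copying never forms a cycle, so the model is simple, but a bit can travel arbitrarily far.

### 4.5 Failure of σ-faithfulness

The last example uses unbounded degrees. With a degree bound, we can treat dependencies of any length and weaken well-posedness to normalization.

**Theorem 4.** *Let a normalized model have dependencies of at most $\ell\ge1$ hops. For every $\Delta$ there is a $D$ with the following property. In every admissible skeleton of maximum degree at most $\Delta$ and girth greater than $2\ell$, any two entities at distance greater than $D$ have independent values under (1).*

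*Proof.* Let $T$ be the set of profiles that occur in such skeletons. It is finite, and a disjoint union shows that it is balanced.

Let a message assign to each role word $w$ of length less than $\ell$ a multiset of at most $\Delta^{|w|}$ entity values. There are finitely many messages. The message $\mathrm{out}_\pi$ assigns $\{\!\{x\}\!\}$ to the empty word, and

$$\mathrm{out}_\pi(\rho w)=\biguplus_{\pi'\ne\pi,\ \rho(\pi')=\rho}m_{\pi'}(w).$$

By induction on word length, each assignment of values has exactly one consistent assignment of messages. In it, $\mathrm{out}_\pi(w)$ lists the values at the ends of the non-backtracking walks with word $w$ that do not start through $\pi$.

Let $K_t(x,m)$ be the probability that the entity's equations hold when the path $\rho w$ supplies the values in $\biguplus_{\rho(\pi)=\rho}m_\pi(w)$. If the girth exceeds $2\ell$, these are the values on the true terminal sets. Then $Z_A(N)$ is the total mass of (1), which is one. Lemma 1(b) and Theorem 1 give a graded form. Put $D=2C+1$.

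Mark entities $u$ and $v$ at distance greater than $D$ with tensors $A^\varphi$ and $A^\psi$. The contraction is $\mathbb E[\varphi(x_u)\psi(x_v)]$. A cluster containing both would have more than $2C$ unmarked vertices, which Lemma 2 excludes. Each nonzero term therefore consists of a possibly empty cluster at $u$ and one at $v$, each with at most $C$ other vertices. Any two such clusters are vertex-disjoint, so they can be chosen separately and their coefficients multiply. The sum factors as $\mathbb E[\varphi(x_u)]\,\mathbb E[\psi(x_v)]$. ∎

**Theorem 5.** *Suppose an RCM has a directed cycle of dependencies that crosses at least one relationship, and all relationships it crosses are many-to-many. Let its mechanisms satisfy A1 and A2 and be normalized on all skeletons of minimum degree greater than one. Then on some such skeleton, the distribution is neither σ-faithful nor d-faithful to the ground graph.*

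*Proof.* Follow the cycle from effects to causes, starting and ending at an attribute $X$. Let $w$ be the concatenation of its role words, which is nonempty.

Form a network with two edges for each relationship class crossed, and one vertex for each entity class taking part in them. Each vertex has two ports of each role that it plays in these relationships. Let $\Delta$ be the maximum degree, and take $D$ from Theorem 4. Choose $n$ with $L=n|w|>D$. By Lemma 1(a), the network has a cover of girth greater than $2\max(L,\ell)$. This cover is a skeleton of minimum degree at least two.

Since each role offers two ports, the cover has a non-backtracking walk with word $w^n$, from some $v$ to some $u$. By the girth condition, $u$ and $v$ are at distance $L$, and each dependency along the walk gives an edge of the ground graph. There is thus a directed path from $u.X$ to $v.X$, which the empty set does not block. By Theorem 4, these two variables are independent. ∎

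The failure can also be seen at the level of relational variables. Take the User–Post part of the running example with binary attributes, so that $H=3$. Let $P$ be the path from User that crosses Reacts eight times. Under bridge burning, $P|_v$ is the set of users at distance eight from $v$. By Corollary 1(a), every well-posed choice of mechanisms gives

$$[\mathit{User}].\mathit{Sentiment}\ \perp\!\!\!\perp\ P.\mathit{Sentiment}$$

on every admissible skeleton. Yet these variables are not relationally σ-separated, as a long cycle of alternating users and posts shows.

## 5 Conclusion

For finite-valued one-hop models, a unique equilibrium on every skeleton confines influence to $\sum_R(q_Rq'_R-1)$ hops, and this bound is exact. A one-hop model with influence at all distances must have infinitely many values, lose existence or uniqueness on some skeleton, or restrict skeletons by more than their degrees.

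Our results do not affect the soundness of σ-separation. They show that guarantees which assume both solvability and σ-faithfulness on all skeletons cover no finite-valued model with many-to-many feedback. We leave open whether well-posed models with longer dependencies have a horizon on bounded-degree skeletons with short cycles.

## Appendix A. Preliminaries

Choose one role $\rho_R$ for each relationship class, and let $\Gamma=\prod_R\mathrm{GL}(V_{\rho_R})$. This group acts dually on the opposite roles, and hence on the finite-dimensional space $\mathcal W$ of tuples $(A_t)_{t\in T}$. Contractions are invariant under this action. The Euclidean and Zariski closures of an orbit coincide. We use three classical facts.

**F1** (Weyl, 1939). The $\Gamma$-invariant polynomials on $\mathcal W$ are spanned by the functions $A\mapsto Z_A(N)$, where $N$ ranges over all networks over $T$.

This form of the first fundamental theorem follows by polarizing an invariant and applying the tensor form of the theorem to each factor of $\Gamma$. See Cai and Young (2025, Theorem 3.4) for one factor.

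**F2** (Mumford et al., 1994). Two points of $\mathcal W$ have intersecting orbit closures if and only if all invariant polynomials agree on them.

**F3** (Hilbert–Mumford criterion; Birkes, 1971; Kempf, 1978). If a closed orbit $O$ lies in the closure of $\Gamma A$, there is an algebraic homomorphism $\lambda:\mathbb C^\times\to\Gamma$ such that $\lim_{z\to0}\lambda(z)A$ exists and lies in $O$.

## Appendix B. Proofs

*Proof of Theorem 1.* If $A$ has a graded form, Lemma 2 with no marked vertices gives $Z_A(N)=1$.

Conversely, suppose $Z_A\equiv1$. We may discard relationship classes that do not occur in $T$. Let $N_0$ be a network using every type. Choose vectors $e_\rho\in V_\rho$ with $\langle e_\rho,e_{\bar\rho}\rangle=1$, and put $U_t=\bigotimes_\pi e_{\rho(\pi)}$. Then $Z_U\equiv1$. A general linear group is transitive on vector–covector pairs with pairing one, so the orbit $\Gamma U$ consists of all tuples of this form.

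**The orbit of $U$ is closed.** Suppose $\gamma_nU\to B$. By continuity, $Z_B(N_0)=1$, so every $B_t$ is nonzero. Write $\gamma_ne_\rho=c_{n,\rho}u_{n,\rho}$ with unit vectors $u_{n,\rho}$, and pass to a subsequence on which $u_{n,\rho}\to u_\rho$. Then

$$\prod_\pi c_{n,\rho(\pi)}\to\beta_t\ne0,\qquad B_t=\beta_t\bigotimes_\pi u_{\rho(\pi)}.$$

Since $Z_B(N_0)\ne0$, every $\langle u_\rho,u_{\bar\rho}\rangle$ is nonzero. After rescaling by factors with nonzero limits, we may assume $\langle u_{n,\rho},u_{n,\bar\rho}\rangle=1$. This forces $c_{n,\rho}c_{n,\bar\rho}=1$.

The map $c\mapsto(\prod_\pi c_{\rho(\pi)})_{t\in T}$ is an algebraic homomorphism from the torus $\{c:c_\rho c_{\bar\rho}=1\}$ to $(\mathbb C^\times)^T$. Its image is therefore closed, and $(\beta_t)$ is the image of some $c$. Hence $B_t=\bigotimes_\pi c_{\rho(\pi)}u_{\rho(\pi)}$ for every $t$, and $B\in\Gamma U$.

**Degeneration to $U$.** By F1, all invariants agree on $A$ and $U$. By F2, the closure of $\Gamma A$ meets the closed orbit $\Gamma U$, and so contains it. By F3, some $\lambda(z)A$ converges to a point of $\Gamma U$ as $z\to0$. Choosing the vectors $e_\rho$ again, we may assume that this point is $U$.

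The limit $U$ is fixed by $\lambda$. Each $U_t$ is a nonzero product of vectors, so $\lambda$ preserves each line $\mathbb Ce_\rho$. Thus $\lambda(z)e_\rho=z^{\alpha_\rho}e_\rho$ for integers with $\alpha_{\bar\rho}=-\alpha_\rho$, and $\sum_\pi\alpha_{\rho(\pi)}=0$ for every type. Multiplying $\lambda(z)$ by the scalar $z^{-\alpha_\rho}$ on each $V_\rho$ does not change its action on $\mathcal W$. We may therefore assume that $\lambda$ fixes every $e_\rho$.

**The grading.** For each chosen role $\rho=\rho_R$, the kernel of $e_{\bar\rho}$ is a $\lambda$-invariant complement to $\mathbb Ce_\rho$. Put $e_{\rho,0}=e_\rho$, and complete it with a basis of this kernel satisfying $\lambda(z)e_{\rho,i}=z^{\theta(\rho,i)}e_{\rho,i}$ for integers $\theta(\rho,i)$. The dual basis starts with $e_{\bar\rho}$ and has the opposite weights.

In these bases, $\lambda(z)$ multiplies each coefficient of $A_t$ by $z$ raised to its charge. The limit $U_t$ has all-zero coefficient one and no other nonzero coefficient. Hence the all-zero coefficient of $A_t$ is one, and every other nonzero coefficient has charge at least one. ∎
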